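# Faster Algorithms for Restricted Robust Maximization over Uniform and Partition Matroids with Interval Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yaman, Karaşan and Pınar showed that a selection of $p$ out of $n$ items with interval profits that minimizes the $r$-restricted robust deviation can be found in $O(n^3)$ time. We solve this problem in $O(n\min\{n,\,r\log^2 n\})$ time, and for all values of $r$ together in $O(n^2)$ time. For partition matroids we lower the known bound from $O(n^5)$ to $O(n^2\log n)$. The algorithms are deterministic and accept real data, with arithmetic at unit cost. For partition matroids the exponent 2 is optimal unless the Orthogonal Vectors conjecture fails. For uniform matroids, any smaller exponent would carry over to the detection of four-term arithmetic progressions.

**Key words.** Uniform matroid, partition matroid, minmax regret, $r$-restricted robust deviation, budgeted uncertainty.

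## 1 Introduction

This paper studies how fast one can select $p$ items out of $n$ under the $r$-restricted robust deviation criterion. The profit of each item lies in an interval, and at most $r$ profits may fall below their upper bounds. We seek a selection whose largest regret over these scenarios is as small as possible. The problem is called $r$-RRD.

Robust deviation, or minmax regret, is treated at length by Kouvelis and Yu [15]. For selection with unrestricted intervals, Averbakh [4] gave a polynomial algorithm, and Conde [7] obtained the bound $O(n\min\{p,n-p\})$. Bertsimas and Sim [5] proposed to limit the number of deviating coefficients. Yaman, Karaşan and Pınar [17] combined the two ideas and solved $r$-RRD in $O(n^3)$ time. They identify $O(n^2)$ candidate values for a pair of dual variables and spend linear time on each. Goerigk and Hartisch [12, Theorem 14] treated the same criterion, in minimization form, when a prescribed number of items is chosen from each of several classes, that is, over a partition matroid. Their bound is $O(n^5)$. We know of no better bound for either problem.

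We start from the dual formulation of [17, 12] and prove the following.

- Over a uniform matroid, $r$-RRD can be solved for all $r=1,\dots,n$ in $O(n^2)$ total time (Theorem 1).
- Over a uniform matroid and for one value of $r$, it can be solved in $O(nr\log^2 n)$ time (Theorem 2). This is nearly linear for fixed $r$.
- Over a partition matroid, it can be solved for all $r$ in $O(n^2\log n)$ total time (Theorem 3).

Two properties of the dual objective account for these bounds. On the relevant lines of the dual plane, the item costs have only the slopes 0 and 1, so a whole line can be processed as fast as a single point. Between consecutive upper bounds, the objective is a Monge function.

We also examine the room for further improvement. The Orthogonal Vectors problem [16] reduces in linear time to the partition case (Theorem 5), so the exponent in Theorem 3 is optimal under the Orthogonal Vectors conjecture. The uniform case contains a decision form of $(\min,+)$-convolution [8] and the detection of four-term arithmetic progressions [10] (Theorem 4). Truly subquadratic algorithms for these two problems were found only in 2026, by algebraic methods [2, 11, 18]. We do not determine whether the uniform case has such an algorithm.

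Section 2 fixes notation and lists the tools we use. Section 3 gives the formulation and its structure, and Section 4 the algorithms. Section 5 contains the reductions, and Section 6 concludes.

## 2 Background

Let $N=\{1,\dots,n\}$ be partitioned into classes $N_1,\dots,N_q$ of sizes $n_1,\dots,n_q$, and let
$$F=\{X\subseteq N:\ |X\cap N_k|=p_k \text{ for all } k\}.$$
We assume $0<p_k<n_k$, since any other class offers no choice and can be deleted. The uniform matroid is the case $q=1$, where we write $p$ for $p_1$.

Item $i$ has its profit in $[l_i,u_i]$, and $w_i=u_i-l_i$. We write $c(X)=\sum_{i\in X}c_i$ and $t^+=\max\{t,0\}$. For an integer $1\le r\le n$, let $S(r)$ be the set of vectors $c$ with $l\le c\le u$ and $c_i<u_i$ for at most $r$ items.

**Definition 1** ([17]) The $r$-restricted robust deviation of $X\in F$ is
$$d^r_X=\max_{c\in S(r)}\ \max_{Y\in F}\ \big(c(Y)-c(X)\big).$$
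Problem $r$-RRD asks for the value $\mathrm{OPT}(r)=\min_{X\in F}d^r_X$ and a minimizer.

For fixed $X$ and $Y$, a worst scenario puts at most $r$ items of $X\setminus Y$ at their lower bounds and all other items at their upper bounds. For $q=1$ we may therefore replace $r$ by $\min\{r,p,n-p\}$, as in [17, Proposition 2].

Arithmetic operations and comparisons have unit cost. We use four standard results.

- **(T1)** The $p$ smallest of $n$ numbers can be found in $O(n)$ time [6].
- **(T2)** A matrix is *Monge* if $M_{ij}+M_{i'j'}\le M_{ij'}+M_{i'j}$ whenever $i<i'$ and $j<j'$. The row minima of an $a\times b$ Monge matrix can be found with $O(a+b)$ operations and evaluations of entries [1].
- **(T3)** By path copying [9], $n$ keys can be inserted one by one into a balanced search tree in $O(n\log n)$ time so that every intermediate tree remains available. Each node can store the size and key sum of its subtree.
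- **(T4)** The lower envelope of $s$ line segments has $O(s\,\alpha(s))$ pieces, where $\alpha$ is the inverse Ackermann function [13]. It can be computed in $O(s\log s)$ time [14].

## 3 Formulation and Structural Results

For $X\in F$ and real $\lambda,\theta$, define
$$g_k(X;\lambda,\theta)=\sum_{i\in N_k\setminus X}(u_i-\lambda)^+ +\sum_{i\in N_k\cap X}\max\{0,\ \theta-l_i,\ \lambda-u_i\}. \tag{1}$$
The first proposition is the formulation of [17, Theorem 1] and [12] in these variables. We include the proof for completeness.

**Proposition 1** *For $X\in F$,*
$$d^r_X=\min\Big\{r\mu+\sum_{k=1}^q g_k(X;\lambda_k,\lambda_k-\mu):\ \mu\ge0,\ \lambda\in\mathbb R^q\Big\}.$$

**Proof.** By the description of worst scenarios above, $d^r_X+u(X)$ is the maximum of $\sum_{i\in N}u_iy_i+\sum_{i\in X}w_iz_i$ over nonnegative integer vectors satisfying
$$\sum_{i\in N_k}y_i=p_k\ \ \forall k,\qquad \sum_{i\in N}z_i\le r,\qquad y_i+z_i\le1\ \ \forall i.$$
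Each variable occurs once in the first two groups of constraints and once in the third. The matrix is thus the incidence matrix of a bipartite graph, and is totally unimodular. By linear programming duality, the maximum equals the minimum of
$$\sum_kp_k\lambda_k+r\mu+\sum_i\gamma_i \tag{2}$$
over $\mu\ge0$ and $\lambda$. Here, for $i\in N_k$, we have $\gamma_i=(u_i-\lambda_k)^+$ if $i\notin X$, and $\gamma_i=\max\{0,u_i-\lambda_k,w_i-\mu\}$ if $i\in X$. In the latter case,
$$\gamma_i+\lambda_k-u_i=\max\{\lambda_k-u_i,\ 0,\ \lambda_k-\mu-l_i\},$$
which gives the claim. □

Consider one class and drop the index $k$. Let $L$, $U$ and $W$ be the sets of its values $l_i$, $u_i$ and $w_i$. Put $g(\lambda,\theta)=\min_X g(X;\lambda,\theta)$ and
$$h_i(\lambda,\theta)=\max\{0,\theta-l_i,\lambda-u_i\}-(u_i-\lambda)^+.$$
Then
$$g(\lambda,\theta)=\sum_i(u_i-\lambda)^+ +\big(\text{sum of the $p$ smallest } h_i(\lambda,\theta)\big). \tag{3}$$
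Once optimal dual values are known, an optimal $X$ is therefore found in $O(n)$ time by (T1).

Let $\varphi(\mu)=\min_\lambda g(\lambda,\lambda-\mu)$. For $\mu\ge w_i$ we have $\lambda-\mu-l_i\le\lambda-u_i$, so $\varphi$ is constant beyond the largest $w_i$. With $\bar w=1+\max_{i\in N}w_i$, Proposition 1 gives
$$\mathrm{OPT}(r)=\min_{0\le\mu\le\bar w}\Big(r\mu+\sum_k\varphi_k(\mu)\Big). \tag{4}$$

The next statement is a variant of [17, Theorem 2].

**Proposition 2** *For every $\mu$, the minimum defining $\varphi(\mu)$ is attained with $\lambda\in U$ or $\lambda-\mu\in L$.*

**Proof.** For fixed $X$ and $\mu$, the function $\lambda\mapsto g(X;\lambda,\lambda-\mu)$ is nonnegative and piecewise linear, with all breakpoints in $U\cup(L+\mu)$. It has a minimizer in this set. □

For the rest of this section let $q=1$, $r\le n-p$ and $u_1\ge\dots\ge u_n$. We always have $\lambda=\theta+\mu$. For $p\le m<p+r$, *strip $m$* is the region $u_{m+1}\le\lambda\le u_m$, $\mu\ge0$. Define, for all real $\theta$ and $\mu$,
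$$\tilde h_i=\begin{cases}(\theta-l_i)^+-u_i,& i\le m,\\ (w_i-\mu)^+-u_i,& i>m,\end{cases}$$
and let $H_m(\theta,\mu)$ be the sum of the $p$ smallest $\tilde h_i$. On strip $m$ we have $h_i=\lambda+\tilde h_i$ for every $i$. Hence, on this strip,
$$r\mu+g(\lambda,\theta)=\sum_{i\le m}u_i+r\mu+(p-m)(\theta+\mu)+H_m(\theta,\mu). \tag{5}$$

**Proposition 3** *The following statements hold.*

*a. Over $\mu\ge0$, the function $r\mu+g(\lambda,\theta)$ has a minimizer in one of the $r$ strips such that either $\lambda\in\{u_p,\dots,u_{p+r}\}$, or $\theta\in L$ and $\mu\in W\cup\{0\}$.*

*b. If $\theta\le\theta'$ and $\mu\le\mu'$, then*
$$H_m(\theta,\mu)+H_m(\theta',\mu')\le H_m(\theta,\mu')+H_m(\theta',\mu).$$

**Proof.** For part a, fix an optimal $X$ and let $\Phi=r\mu+g(X;\lambda,\theta)$. For $\lambda>u_p$ and fixed $\mu$, fewer than $p$ of the terms $\gamma_i$ in (2) depend on $\lambda$, and each has slope at least $-1$. So lowering $\lambda$ to $u_p$ does not increase $\Phi$. For $\lambda<u_{p+r}$ and fixed $\theta$, the right derivative of $\Phi$ in $\lambda$ is at most
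$$r-|\{i\notin X:u_i>\lambda\}|+|\{i\in X:u_i\le\lambda\}|=r+p-|\{i:u_i>\lambda\}|\le0.$$
So raising $\lambda$ to $u_{p+r}$ does not increase $\Phi$, and it preserves $\mu\ge0$.

Thus some strip contains a minimizer. The lines $\theta=l_i$ and $\mu=w_i$ cut this strip into pointed polyhedra on which $\Phi$ is affine and nonnegative. The minimum is attained at a vertex, and every vertex has the stated form.

For part b, let $A_j(\theta)$ be the sum of the $j$ smallest $\tilde h_i$ with $i\le m$. Let $B_j(\mu)$ be the sum of the $p-j$ smallest $\tilde h_i$ with $i>m$. Then $H_m=\min_j(A_j+B_j)$, over the $j$ for which both terms are defined. The order statistics of the first group are nondecreasing in $\theta$, and those of the second are nonincreasing in $\mu$. Hence $A_j-A_{j'}$ and $B_j-B_{j'}$ are nondecreasing whenever $j\ge j'$.

Let $j$ attain $H_m(\theta,\mu')$ and let $j'$ attain $H_m(\theta',\mu)$. If $j\ge j'$, then
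$$B_j(\mu)+B_{j'}(\mu')\le B_j(\mu')+B_{j'}(\mu),$$
and the claim follows by using $j$ at $(\theta,\mu)$ and $j'$ at $(\theta',\mu')$. If $j<j'$, then
$$A_{j'}(\theta)+A_j(\theta')\le A_j(\theta)+A_{j'}(\theta'),$$
and we use $j'$ at $(\theta,\mu)$ and $j$ at $(\theta',\mu')$. □

## 4 Solving the $r$-Restricted Robust Problem

### 4.1 Uniform Matroid: All Values of $r$

The main step is to evaluate (3) along an entire line in linear time.

**Proposition 4** *Let $h_1,\dots,h_n:\mathbb R\to\mathbb R$ be continuous functions with at most three pieces each. Suppose every piece is either flat, $h_i(t)=a$, or rising, $h_i(t)=t-b$. Suppose also that the breakpoints, the numbers $a$ and the numbers $b$ are given in three sorted lists, with pointers to their pieces. Then the sum $\Sigma(t)$ of the $p$ smallest $h_i(t)$ has $O(n)$ pieces and can be computed in $O(n)$ time.*

**Proof.** We first compute the $p$-th smallest value $e(t)$. Represent the point with argument $t$ and height $v$ by $(v,s)$, where $s=t-v$. A flat piece lies on a line $v=a$ and a rising piece on a line $s=b$. These lines cut the plane into a grid of open cells.

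No graph of an $h_i$ meets a cell, so by continuity the truth value of
$$h_i(v+s)<v \tag{6}$$
is constant on each cell. It can differ between two adjacent cells only if $h_i$ has a piece on the line separating them.

Call a cell *high* if (6) holds for at least $p$ indices, that is, if the cell lies above the graph of $e$. Since all slopes are 0 or 1, $h_i(v+s)-v$ is nonincreasing in $v$ and nondecreasing in $s$. Among the cells with a given $s$-range, the high ones are therefore those beyond a threshold in $v$, possibly $\pm\infty$. These thresholds are nondecreasing in $s$.

A staircase walk finds all thresholds. Start in the cell with least $v$ and $s$. From a high cell move to the next $s$-range, and from any other cell move to the next $v$-range. Stop when the move is impossible; any remaining thresholds are $+\infty$. On crossing a grid line, update the count by testing (6) only for the functions with a piece on that line. Each line is crossed at most once, so the walk takes $O(n)$ time. The graph of $e$ is the boundary between the high cells and the others, so we obtain its $O(n)$ pieces in order.

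Next, observe that
$$\Sigma(t)=p\,e(t)-\sum_i\big(e(t)-h_i(t)\big)^+, \tag{7}$$
also in the presence of ties. Both $e(t)$ and $t-e(t)$ are nondecreasing. Thus each condition $e(t)>a$ or $e(t)>t-b$ holds on a half-line, everywhere or nowhere. The endpoint of the half-line is monotone in $a$, respectively $b$. Scanning the sorted lists together with the pieces of $e$ gives all these endpoints in order, in $O(n)$ time.

Merge the endpoints with the breakpoints of $e$ and of the $h_i$. Between consecutive points of the merged list, $e$ is affine and the set of current pieces lying below $e$ is fixed. Each piece enters and leaves this set at most once. Maintaining the size of the set and the sum of its affine functions gives (7) on all intervals in $O(n)$ time. □

**Proposition 5** *Suppose the items of class $k$ have been sorted by each of $l_i$, $u_i$, $w_i$ and $l_i+u_i$. Then the restriction of $g_k$ to any line $\lambda=\mathrm{const}$ or $\theta=\mathrm{const}$ has $O(n_k)$ pieces and can be computed in $O(n_k)$ time.*

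**Proof.** Fix $\lambda$ and vary $\theta$.

- If $u_i\le\lambda$, then $h_i=\max\{\lambda-u_i,\ \theta-l_i\}$, with breakpoint $\lambda-w_i$.
- If $u_i>\lambda$, then $h_i=\max\{\lambda-u_i,\ \theta+\lambda-l_i-u_i\}$, with breakpoint $l_i$.

Now fix $\theta$ and vary $\lambda$. If $l_i\ge\theta$, then $h_i=\lambda-u_i$. If $l_i<\theta$, then
$$h_i=\begin{cases}\lambda+\theta-l_i-u_i,&\lambda\le u_i,\\ \theta-l_i,&u_i\le\lambda\le\theta+w_i,\\ \lambda-u_i,&\lambda\ge\theta+w_i.\end{cases}$$

In both situations all slopes are 0 or 1. Each list required by Proposition 4 is a merge of at most two sublists of the presorted lists, possibly reversed and shifted. It is thus available in linear time. The first sum in (3) is read off the sorted $u_i$. □

Let $q=1$. By (4) and Proposition 2, it suffices to search the at most $2n$ lines $\lambda=u_i$ and $\theta=l_i$. On each line, Proposition 5 gives $g$ as a piecewise linear function $\psi$ of $\mu\in[0,\bar w]$, and $\psi$ does not depend on $r$.

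The vertices of $\psi$ are sorted, so their lower convex hull takes $O(n)$ time. A minimizer of $r\mu+\psi(\mu)$ moves monotonically along the hull as $r$ grows. One scan therefore treats $r=1,\dots,n$. We keep the best point found for each $r$ and finally recover each optimal set in $O(n)$ time. This establishes our first bound.

**Theorem 1** *Over a uniform matroid, $r$-RRD can be solved for all $r=1,\dots,n$ in $O(n^2)$ total time.*

### 4.2 Uniform Matroid: Small Values of $r$

**Theorem 2** *Over a uniform matroid, $r$-RRD can be solved in $O(nr\log^2n)$ time, where $r$ may be replaced by $\min\{r,p,n-p\}$.*

**Proof.** Assume $r\le\min\{p,n-p\}$ and apply Proposition 3a. After sorting, the lines $\lambda=u_p,\dots,u_{p+r}$ take $O(nr)$ time by Proposition 5. It remains to minimize (5) over the points of strip $m$ with $\theta\in L$ and $\mu\in W\cup\{0\}$. We do this in $O(n\log^2n)$ time for each $m$.

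*Evaluating $H_m$.* At a given $(\theta,\mu)$, the numbers $\tilde h_i$ fall into four groups:
$$\begin{array}{ll}-u_i\quad(i\le m,\ l_i>\theta),&\qquad\theta-l_i-u_i\quad(i\le m,\ l_i\le\theta),\\ -u_i\quad(i>m,\ w_i\le\mu),&\qquad-\mu-l_i\quad(i>m,\ w_i>\mu).\end{array}$$
Each group is a prefix or suffix of a fixed list sorted by $l_i$ or $w_i$, and its keys are fixed up to a common shift. By (T3), search trees for all possible groups can be built in $O(n\log n)$ time. Ties between keys are broken by item index.

Suppose we need the $j\ge1$ smallest keys in the union of at most four nonempty subtrees. Let $a$ be the total size of the left subtrees of their roots.

- If $j>a$, the smallest root has at most $a$ keys below it. Accept this root and its left subtree, and reduce $j$ accordingly.
- If $j\le a$, the largest root has at least $a$ keys below it. Discard this root and its right subtree.

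Each step descends one level in one tree and takes constant time with the stored sizes and sums. Starting from $j=p$, we obtain $H_m(\theta,\mu)$ in $O(\log n)$ time.

*Searching the strip.* Regard the right side of (5) as a matrix with rows $\theta\in L$ and columns $\mu\in W\cup\{0\}$, both in increasing order. It is Monge by Proposition 3b. In each row, the points of the strip form an interval of columns. Split this interval into $O(\log n)$ dyadic intervals of column indices.

For each dyadic interval, apply (T2) to the submatrix formed by its columns and the rows that use it. These submatrices cover exactly the required points, and they have $O(n\log n)$ rows and columns in total. Hence $O(n\log n)$ evaluations suffice. □

### 4.3 Partition Matroids

**Theorem 3** *Over a partition matroid, $r$-RRD can be solved for all $r=1,\dots,n$ in $O(n^2\log n)$ total time.*

**Proof.** By Propositions 2 and 5, $\varphi_k$ on $[0,\bar w]$ is the lower envelope of $O(n_k^2)$ segments, which can be listed in $O(n_k^2)$ time. By (T4), all envelopes take $O(n^2\log n)$ time, and $\varphi_k$ has $O(n_k^2\alpha(n))$ pieces. Label each piece with the line it came from.

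Order the classes so that $n_1\le\dots\le n_q$, and add the $\varphi_k$ one at a time by merging. Since $\sum_{j\le k}n_j^2\le nn_k$, the $k$-th addition costs $O(nn_k\alpha(n))$. All additions together cost $O(n^2\alpha(n))$.

A scan of the lower convex hull of $\sum_k\varphi_k$ solves (4) for every $r$. For each $r$, binary searches in the labelled envelopes give the $\lambda_k$ in $O(q\log n)$ time. An optimal set then follows from (3) in $O(n)$ time. □

## 5 Limits to Further Improvement

Both reductions use one construction: a class of $O(m)$ items whose dual objective has $(m+1)^2$ local minima, with positions and heights that we can perturb.

### 5.1 A Class with Many Local Minima

Let $m\ge1$ be an integer and $\varepsilon=1/1000$. Take numbers $\alpha_x,\beta_x\in[-\varepsilon,\varepsilon]$ for $x=0,\dots,m$, and tables $f_1,\dots,f_6:\mathbb Z\to[-\varepsilon,\varepsilon]$. Extend the tables by zero to non-integers. Only $O(m)$ entries will be used. Put
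$$\Pi(x,y)=f_1(x)+f_2(y)+f_3(x-y)+f_4(2x-y)+f_5(2y-x)+f_6(x+y).$$
With $x,y,z,a,b$ ranging over integers, define
$$\begin{aligned}
G_1(\xi)&=\xi^2/6+\max_{0\le x\le m}\{|\xi-9x-\alpha_x|-(\xi-9x)^2/6+f_1(x)\},\\
G_2(\theta)&=\theta^2/6+\max_{0\le y\le m}\{|\theta-9y-\beta_y|-(\theta-9y)^2/6+f_2(y)\},\\
G_3(\nu)&=\nu^2/6+\max_{|z|\le3m+1}\{f_3(z/3)-(\nu-3z)^2/6\},\\
G_j(a)&=a^2/2+f_j(a/3)\qquad(j=4,5,6),
\end{aligned}$$
and
$$\Gamma(\xi,\theta)=G_1(\xi)+G_2(\theta)+G_3(\xi-\theta)+\min_{|a|,|b|\le6m}\{G_4(a)+G_5(b)+G_6(a+b)-a\xi-b\theta\}.$$
Let $\Omega=[-1,9m+1]^2$. For $0\le x,y\le m$, let $\Delta_{xy}$ be the diamond $|\xi-9x|+|\theta-9y|\le1/2$.

**Proposition 6** *On $\Delta_{xy}$,*
$$\Gamma(\xi,\theta)=|\xi-9x-\alpha_x|+|\theta-9y-\beta_y|+\Pi(x,y).$$
*At points of $\Omega$ outside all diamonds, $\Gamma\ge1/20$.*

**Proof.** Let $Q(s,t)=\big(s^2+t^2+(s-t)^2\big)/6$. Expansion gives
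$$Q(\xi,\theta)+\frac{a^2+b^2+(a+b)^2}{2}-a\xi-b\theta=Q(\xi-2a-b,\ \theta-a-2b). \tag{8}$$
Write a point of $\Omega$ as $\xi=9x+s$, $\theta=9y+t$, with $0\le x,y\le m$ and $|s|,|t|\le9/2$.

Suppose $|s|+|t|\le1/2$. The three maxima are attained at $x$, $y$ and $z=3(x-y)$. Indeed, these terms are at least $-1/24-\varepsilon$, and all other terms are below $-1$.

The minimum is attained at $a=3(2x-y)$, $b=3(2y-x)$, where $2a+b=9x$ and $a+2b=9y$. To see this, add an integer vector $(a',b')$ of maximum norm $\ell\ge1$. The left side of (8) grows by
$$a'^2+a'b'+b'^2-a's-b't\ \ge\ \tfrac34\ell^2-\tfrac12\ell\ \ge\ \tfrac14,$$
while the table terms change by at most $6\varepsilon$. At the stated $(a,b)$, expression (8) equals $Q(s,t)$. This cancels the three negative squares in the maxima and leaves the asserted formula.

Now suppose $|s|+|t|>1/2$. On $[0,9/2]$ we have $\delta-\delta^2/6\ge\frac{11}{12}\min\{\delta,1/2\}$. So the first two maxima sum to at least $11/24-4\varepsilon$. Some permitted $z$ satisfies $|\xi-\theta-3z|\le3/2$, so the third maximum is at least $-3/8-\varepsilon$. By (8), the remaining terms sum to at least $-3\varepsilon$. Hence $\Gamma\ge1/12-8\varepsilon>1/20$. □

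We now realize $\Gamma$ by items. Let $K=100m$, and let $M\ge2K$ be a parameter. The items are of six types. Type 1 items have $l_i=-M$, and type 2 items have $u_i=M$. Call a feasible set *admissible* if it contains every type 2 item and no type 1 item.

**Proposition 7** *In $O(m)$ time one can construct a class of $O(m)$ items, its number $p$, a positive integer $\rho$ not exceeding the class size, and a constant $C$, such that*
$$\hat\Gamma(\xi,\theta)=\rho(K+\xi-\theta)+\min_{X\text{ admissible}}g(X;K+\xi,\theta)-C$$
*equals $\Gamma$ on $\Omega$ and is at least $1/20$ outside $\Omega$. Apart from the endpoints $\pm M$, the construction is independent of $M$ and all endpoints lie in $[-4K,4K]$.*

**Proof.** The quadratic terms in $G_1,G_2,G_3$ cancel. Each of these functions is thus a maximum of $O(m)$ affine functions, which come sorted by slope, and the slopes are integers of size $O(m)$. Let $E_j$ be the multiset of breakpoints of $G_j$, with multiplicities equal to the jumps in slope. Up to affine functions with integer slopes of size $O(m)$, the three functions equal
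$$\sum_{e\in E_1}(e-\xi)^+,\qquad\sum_{e\in E_2}(\theta-e)^+,\qquad\sum_{e\in E_3}(e-\nu)^+.$$

The sequences $G_4,G_5,G_6$ are convex, since their second differences are at least $1-4\varepsilon$. Put
$$E_j=\{G_j(a)-G_j(a-1):-6m<a\le6m\}\quad(j=4,5),$$
$$E_6=\{G_6(a-1)-G_6(a):-12m<a\le12m\}.$$
Every element of $E_1,\dots,E_6$ has absolute value at most $13m$.

For each $e\in E_j$, create an item of type $j$ as in the following table. The last two columns give its term in (1) for $\lambda=K+\xi$ and $(\xi,\theta)\in\Omega$.

| Type | $[l_i,u_i]$ | Not selected | Selected |
|---|---|---|---|
| 1 | $[-M,\ K+e]$ | $(e-\xi)^+$ | inadmissible |
| 2 | $[e,\ M]$ | inadmissible | $(\theta-e)^+$ |
| 3 | $[-K-e,\ 0]$ | $0$ | $K+\xi+(e-\xi+\theta)^+$ |
| 4 | $[-2K-e,\ 0]$ | $0$ | $2K+\theta+e$ |
| 5 | $[-K-e,\ -K-e]$ | $0$ | $2K+\xi+e$ |
| 6 | $[-3K-e,\ 2K]$ | $K-\xi$ | $3K+\theta+e$ |

Set $p=|E_2|+|E_3|+24m$. On $\Omega$ we have $h_i\le123m$ for type 3, and $h_i\ge167m$ for types 4, 5 and 6. A best admissible set therefore contains all type 3 items. It also contains $6m+a$, $6m+b$ and $12m-a-b$ items of types 4, 5 and 6, where any $|a|,|b|\le6m$ is possible. Within each type it takes the smallest values of $e$.

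By convexity, these values sum to $G_4(a)+G_5(b)+G_6(a+b)$ plus a constant. In the sum of the corresponding $h_i$, the terms involving $\xi$ and $\theta$ are $(18m-a)\xi+(18m-b)\theta$. Hence, on $\Omega$,
$$\min_{X\text{ admissible}}g(X;K+\xi,\theta)=\Gamma(\xi,\theta)+s_1\xi+s_2\theta+\text{const},$$
with integers $s_1,s_2$ of size $O(m)$.

Let $n_0$ be the number of items so far, and put $\rho=n_0+2(|s_1|+|s_2|)$. Add

- $\rho$ items of type 1 with $e=-1$, and $\rho+s_1$ with $e=9m+1$;
- $\rho-s_2$ items of type 2 with $e=-1$, and $\rho$ with $e=9m+1$.

Increase $p$ by the number of new type 2 items. On $\Omega$, the new items and the term $\rho(K+\xi-\theta)$ together contribute $-s_1\xi-s_2\theta$ plus a constant. So $C$ can be chosen to make $\hat\Gamma=\Gamma$ on $\Omega$.

Finally, fix an admissible $X$ and a point at $\ell_1$-distance $\delta>0$ from $\Omega$. Replace each type 2 term by its lower bound $(\theta-e)^+$, which is exact on $\Omega$. Move to the given point from its projection onto $\Omega$. The new items and the term $\rho(K+\xi-\theta)$ together increase by at least
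$$\big(\rho-2(|s_1|+|s_2|)\big)\delta=n_0\delta.$$
Each of the $n_0$ original terms decreases by at most $\delta$. So $\hat\Gamma$ is at least its value at the projection. The boundary of $\Omega$ meets no diamond, and Proposition 6 completes the proof. □

Now form an instance from $q$ such classes with the same $m$. Set $r=\sum_k\rho_k$ and $M=9Kn$. A set that is admissible in every class has regret at most $4Kn$.

Any other feasible set has regret at least $M-4K>4Kn$. If it omits a type 2 item, the comparison set $Y$ can take this item in place of a selected item of another type in the same class. If it contains a type 1 item, the scenario can lower this item and $Y$ can replace it.

Optimal sets are therefore admissible. Proposition 1, with $\mu=K+\nu$, yields
$$\mathrm{OPT}(r)-\sum_kC_k=\min\Big\{\sum_k\hat\Gamma_k(\xi_k,\theta_k):\ \nu\ge-K,\ \ \xi_k-\theta_k=\nu\ \ \forall k\Big\}. \tag{9}$$

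### 5.2 Uniform Matroid

**Theorem 4** *For arbitrary real tables $f_1,\dots,f_6$, computing $\min_{0\le x,y\le m}\Pi(x,y)$ reduces in $O(m)$ time to one instance of $r$-RRD over a uniform matroid with $O(m)$ items.*

**Proof.** Set the entries that do not occur in $\Pi$ to zero, and scale the tables by a common positive factor into $[-\varepsilon,\varepsilon]$. Take $q=1$ and $\alpha=\beta=0$. The points $(9x,9y)$ are feasible in (9), and $|\Pi|\le6\varepsilon<1/20$. By Propositions 6 and 7, the value of (9) is $\min\Pi$. □

With only $f_1,f_2,f_6$ nonzero, this decides whether $f_1(x)+f_2(y)\ge-f_6(x+y)$ for all $x,y$. That test is subquadratically equivalent to $(\min,+)$-convolution [8].

Moreover, $2x-y,\ x,\ y,\ 2y-x$ is an arithmetic progression with difference $y-x$. Given $A\subseteq\{0,\dots,m\}$, let $f_1,f_2,f_4,f_5$ equal 0 on $A$ and 1 elsewhere. Let $f_3(0)=1$, and let all remaining entries be zero. Then $\min\Pi=0$ exactly when $A$ contains a nonconstant four-term progression. The best bound we know for this problem is $O(m^{1.9202})$ [18], and the known combinatorial algorithms are essentially quadratic [19].

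### 5.3 Partition Matroids

The Orthogonal Vectors problem asks, given $a_0,\dots,a_m,b_0,\dots,b_m\in\{0,1\}^D$, whether $\langle a_x,b_y\rangle=0$ for some $x,y$. By the Orthogonal Vectors conjecture we mean that for no $\delta>0$ can this be decided in $O(m^{2-\delta}D^{O(1)})$ time. Several related conjectures were refuted in 2026 (see the account in [18]). To our knowledge this one is open, and the reduction itself is unconditional. It uses the familiar idea of expressing orthogonality as an $\ell_1$-distance; see, e.g., [3].

**Theorem 5** *Orthogonal Vectors reduces in $O(mD)$ time to one instance of $r$-RRD over a partition matroid with $2D$ classes, $O(mD)$ items and integer data of absolute value $(mD)^{O(1)}$. Hence, under the Orthogonal Vectors conjecture, $r$-RRD over partition matroids has no $O(n^{2-\delta})$ algorithm for any $\delta>0$.*

**Proof.** Let $\eta=\varepsilon/(2m)$ and $\tau=\eta/(20D)$. For each coordinate $j$ and sign $\sigma\in\{-1,1\}$, construct a class with all tables zero and
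$$\alpha_x=\eta x+2\sigma\tau\,a_x(j),\qquad\beta_y=\sigma\tau\,\big(1-2b_y(j)\big).$$
Put $\nu_{xy}=9(x-y)+\eta x$ and $v_j(x,y)=2a_x(j)+2b_y(j)-1$. The numbers $\nu_{xy}$ of distinct pairs differ by at least $\eta$, and $|v_j(x,y)|=1+2a_x(j)b_y(j)$. On $\Delta_{xy}$, with $\nu=\xi-\theta$, Propositions 6 and 7 give
$$\hat\Gamma_{j,\sigma}(\xi,\theta)\ge|\nu-\nu_{xy}-\sigma\tau v_j(x,y)|. \tag{10}$$
We claim that the value of (9) is at most $2\tau D$ if and only if an orthogonal pair exists.

Suppose $\langle a_x,b_y\rangle=0$. In each class take $\theta=9y+\beta_y$ and $\xi=\theta+\nu_{xy}$. This point lies in $\Delta_{xy}$ and has value $\tau|v_j(x,y)|=\tau$. The total is $2\tau D$.

Conversely, suppose a feasible point of (9) has value at most $2\tau D<1/20$. All terms are nonnegative, so the point of each class lies in a diamond. By (10), the pair $(x,y)$ of that diamond satisfies
$$|\nu-\nu_{xy}|\le2\tau D+3\tau\le\eta/4.$$
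Since $\nu$ is common to all classes, they all use the same pair. Summing (10) over both signs and all coordinates gives
$$2\tau D\ \ge\ 2\tau\sum_j|v_j(x,y)|\ =\ 2\tau\big(D+2\langle a_x,b_y\rangle\big).$$
Thus $\langle a_x,b_y\rangle=0$.

All endpoints are integer multiples of $\tau=1/(40000\,mD)$ and have absolute value at most $M$. Dividing by $\tau$ gives integer data of the stated size. □

## 6 Conclusions

We reduced the $O(n^3)$ bound of [17] for $r$-RRD over a uniform matroid to $O(n\min\{n,\,r\log^2n\})$. Quadratic time also suffices to compute optimal solutions for every $r$ at once. For partition matroids we obtained $O(n^2\log n)$, whose exponent is optimal under the Orthogonal Vectors conjecture.

Whether the uniform case admits an $O(n^{2-\delta})$ algorithm for every $r$ remains open. By Theorem 4, such an algorithm would give the same exponent for weighted four-term progressions and for the decision form of $(\min,+)$-convolution.
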